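\documentclass[preprint,12pt]{elsarticle}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage{lmodern}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\cd}{\mathcal{C}_d}
\newcommand{\qd}{\mathcal{Q}_d}
\newcommand{\cds}{\hat{\mathcal{C}}_d}
\newcommand{\qds}{\hat{\mathcal{Q}}_d}
\newcommand{\cbal}{\mathcal{C}_d^{bal}}
\newcommand{\dd}{\mathcal{D}_d}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
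\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\tb}{\boldsymbol{\tau}}

\begin{document}

\begin{frontmatter}
\title{On the diagonal map of copulas and quasi-copulas, Hilbert cube bundles, and related results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bivariate copulas, their diagonals, and the copulas sharing a diagonal other than the identity are all
known to form Hilbert cubes. We ask whether these cubes fit together, i.e., whether the map sending a
(quasi-)copula to its diagonal is a Hilbert cube bundle, and give the answer in every dimension
$d\ge2$. For quasi-copulas and for exchangeable copulas the map is a trivial bundle once the minimum
copula is removed. For the family of all copulas it is a bundle over no non-empty open set. It is open at
a copula if and only if, for a suitable random breaking of ties, the position of the largest coordinate
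is uniformly distributed and independent of its value, and these copulas form a $Z$-set. We find an
explicit functional $V$ such that the map is a trivial bundle over a set $B$ of diagonals not containing
the identity if and only if $V|_B$ is continuous. Finally, the topological type of the diagonal map does
not depend on $d$ for quasi-copulas or exchangeable copulas, whereas for copulas it determines $d$.

\medskip
\noindent MSC 2020: 62H05, 57N20, 54C10.
\end{abstract}

\begin{keyword}
Copula \sep Quasi-copula \sep Diagonal section \sep Hilbert cube bundle \sep Open map
\end{keyword}
\end{frontmatter}

\section{Introduction}

The diagonal $\delta_C(t)=C(t,\ldots,t)$ of a copula $C$ is the distribution function of the largest
coordinate of a random vector distributed according to $C$. Constructing elements of the family $\cd$ of
$d$-dimensional copulas, or of the family $\qd$ of quasi-copulas, with a prescribed diagonal $\delta$ is a
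classical topic (see \cite{Ansari,CT,DuSe,Jaworski}). We write $\cd^\delta$ and $\qd^\delta$ for the sets
of all solutions, $\dd$ for the family of all diagonals, and $\Delta$ for the diagonal map
$Q\mapsto\delta_Q$.

Liu and Yang \cite{LiuYang} identified the space of copulas with the Hilbert cube $\HH$. Durante,
Fern\'andez S\'anchez and Trutschnig \cite{DFT} treated a long list of further families. Their list
contains $\qd$, the exchangeable subclasses $\cds$ and $\qds$, the family $\mathcal{D}_2$, and the sets
$\mathcal{C}_2^\delta$ and $\mathcal{Q}_2^\delta$ for each fixed $\delta$ other than the diagonal
$\delta_M$ of the minimum copula $M$. Thus the domain of the bivariate diagonal map, its range, and all
of its fibres but one are Hilbert cubes. This suggests the question studied here: \emph{can the
homeomorphisms between $\HH$ and the fibres be chosen to depend continuously on $\delta$, so that
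$\Delta$ becomes the projection of a product?} In terms of modelling, can the diagonal be used as one of
two freely and continuously varying parameters describing all copulas?

Two things may go wrong. The fibres need not vary continuously, and even an open map between compact
metric spaces whose fibres are Hilbert cubes need not be a bundle (see \cite{Dranishnikov,TW}). The
closest earlier result on the first point seems to be the formula of Kokol Bukov\v{s}ek, Moj\v{s}kerc and
Stopar \cite{KMS} for the pointwise supremum of $\mathcal{C}_2^\delta$. It involves the total variation
of $t-\delta(t)$, and the existence of discontinuities for $d=2$ can be extracted from it. We are not
aware of earlier results describing the limits of the sets $\cd^\delta$, the points at which $\Delta$ is
open, or its bundle properties.

We answer the question for all $d\ge2$. On $\qd$, $\qds$ and $\cds$ the diagonal map is a trivial bundle
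with fibre $\HH$ over $\dd\setminus\{\delta_M\}$ (Theorem~\ref{thm:trivial}). On $\cd$ everything is
decided by the functional
\begin{equation}\label{eq:V}
V(\delta):=\int_0^1\big(t-\delta(t)\big)\sum_{k=1}^{d-1}
\Big(\min\{\delta'(t),k\}-\tfrac{k}{d}\,\delta'(t)\Big)\,dt .
\end{equation}
For an arbitrary set $B\subseteq\dd\setminus\{\delta_M\}$ the map $\Delta:\cd\to\dd$ is a trivial bundle
over $B$ if and only if the restriction of $V$ to $B$ is continuous (Theorem~\ref{thm:criterion}). This
condition holds for the convex diagonals and fails for every non-empty open set. The copulas at which
$\Delta$ is open are those for which the index of the maximal coordinate can be chosen uniformly
distributed and independent of the maximum (Theorem~\ref{thm:open}). These results rest on a Lipschitz
estimate for couplings with given law of the maximum and its index (Theorem~\ref{thm:lip}) and on a
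version of Keller's theorem with parameters (Theorem~\ref{thm:tool}).

Two consequences may be unexpected. First, there is a co-meagre set of diagonals which is the image of
only a nowhere dense set of copulas, so a typical copula does not have a typical diagonal
(Theorem~\ref{thm:zset}). Second, although neither the domain, nor the range, nor the fibres of
$\Delta:\cd\to\dd$ carry any topological information on $d$, the map itself determines $d$
(Theorem~\ref{thm:dimension}). On $\qd$, $\qds$ and $\cds$, in contrast, it is topologically one and the
same map for all $d\ge2$ (Theorem~\ref{thm:same}).

Section~2 fixes the notation and proves the topological tool. Section~3 describes how $\cd^\delta$
reacts to perturbations of $\delta$. The bundle theorems are derived in Section~4, and Section~5 compares
different dimensions.

\section{Notation and preliminaries}

We mostly adopt the notation of \cite{DFT}. The dimension $d\ge2$ is arbitrary, $[d]=\{1,\ldots,d\}$,
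$\lambda_d$ is the Lebesgue measure on $[0,1]^d$, and $\HH=[-1,1]^{\mathbb{N}}$ carries the product
topology. As usual, $W$ and $M$ are the Fr\'echet--Hoeffding bounds and $\Pi$ is the product copula. A
quasi-copula is a function $Q$ with $W\le Q\le M$ which is non-decreasing and $1$-Lipschitz in each
argument. The families $\cd,\qd$ and their exchangeable subclasses $\cds,\qds$ are convex, and compact
with respect to the uniform metric $d_\infty$. The Hausdorff metric induced by $d_\infty$ is denoted by
$d_H$.

The family $\dd$ consists of all non-decreasing, $d$-Lipschitz functions $\delta:[0,1]\to[0,1]$ with
$\delta(t)\le t$ and $\delta(1)=1$. It is convex and compact in the uniform norm, and it is the image
under $\Delta$ of each of the four families above (see \cite{CT,Jaworski}, or Lemma~\ref{lem:exist}
followed by symmetrization). For $\mathcal{A}\subseteq\qd$ and $\delta\in\dd$ we set
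$$
\mathcal{A}^\delta:=\{Q\in\mathcal{A}:\delta_Q=\delta\},\qquad
U_\delta:=\{t\in[0,1]:\delta(t)<t\},\qquad \dd^\circ:=\dd\setminus\{\delta_M\}.
$$
By monotonicity, $M$ is the only quasi-copula with diagonal $\delta_M$. Extending the bivariate
terminology of \cite{FST}, we call $\delta$ \emph{simple} if $\delta'\in\{0,d\}$ almost everywhere.

For $\mathbf{a},\mathbf{b}\in\mathbb{R}^d$ we write $\mathbf{a}\prec\mathbf{b}$ (majorization) if, for
each $k$, the sum of the $k$ largest entries of $\mathbf{a}$ is at most that of $\mathbf{b}$, with
equality for $k=d$. By the Hardy--Littlewood--P\'olya theorem this holds if and only if
$\mathbf{a}=A\mathbf{b}$ for a doubly stochastic matrix $A$ (see \cite[Chapter 2]{MOA}).

Probability spaces are tacitly enlarged by independent uniform random variables when needed, and
$H^-(v):=\min\{t\in[0,1]:H(t)\ge v\}$ is the generalized inverse of a (sub-)distribution function $H$ on
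$[0,1]$. We use the quantile coupling in the following standard form (see \cite{Rue}).

\begin{lem}\label{lem:quantile}
Let $A$ be an event, $Y$ a $[0,1]$-valued random variable and $G(t)=\PP(A,\,Y\le t)$. Let $H\ge G$ be
continuous and non-decreasing with $H(0)=0$ and $H(1)=\PP(A)$. Then there is a random variable $Z$ with
$Z\le Y$ on $A$ and $\PP(A,\,Z\le t)=H(t)$ for all $t$. If $G$ is continuous, one may take $Z=H^-(G(Y))$.
\end{lem}

A closed subset $A$ of a compact metric space $\Omega$ is a \emph{$Z$-set} if the identity of $\Omega$ is
a uniform limit of continuous maps $\Omega\to\Omega\setminus A$. Such sets are nowhere dense. The first
two of the following facts are due to Keller \cite{Keller} (see also \cite[Chapter III]{BP}), the third
is a special case of \cite[Theorem 2.11]{DFT}.

\begin{thm}\label{thm:keller}
\begin{enumerate}[label=(\roman*)]
\item Infinite-dimensional compact convex subsets of normed spaces are homeomorphic to $\HH$.
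\item Any point of $\HH$ can be moved to any other one by a homeomorphism of $\HH$.
\item If $A_1\subset A_2$ are sets as in (i) and $A_1$ is a $Z$-set of $A_2$, then some homeomorphism
$[0,1]\times\HH\to A_2$ maps $\{0\}\times\HH$ onto $A_1$.
\end{enumerate}
\end{thm}

\begin{defi}
Let $\mathcal{A}\subseteq\qd$ satisfy $\Delta(\mathcal{A})=\dd$. We say that $\Delta:\mathcal{A}\to\dd$
is a \emph{trivial $\HH$-bundle over} $B\subseteq\dd$ if there is a homeomorphism
$h:B\times\HH\to\bigcup_{\delta\in B}\mathcal{A}^\delta$ with $h(\{\delta\}\times\HH)=\mathcal{A}^\delta$
for all $\delta\in B$. It is an \emph{$\HH$-bundle over} $B$ if $B$ is covered by relatively open sets
over which it is a trivial $\HH$-bundle. It is \emph{open at} $Q\in\mathcal{A}$ if it maps neighbourhoods
of $Q$ onto neighbourhoods of $\delta_Q$ or, equivalently, if for every sequence $\delta_n\to\delta_Q$
there are $Q_n\in\mathcal{A}^{\delta_n}$ with $Q_n\to Q$.
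\end{defi}

\begin{defi}
Let $B$ and $\Omega$ be metric spaces. A family $(K_b)_{b\in B}$ of non-empty compact subsets of $\Omega$
is \emph{continuous} if, whenever $b_n\to b$,
\begin{enumerate}
\item[(C1)] every sequence of points $x_n\in K_{b_n}$ has a subsequence converging to a point of $K_b$,
\item[(C2)] every point of $K_b$ is the limit of a sequence of points $x_n\in K_{b_n}$.
\end{enumerate}
Its \emph{total space} is $\Sigma=\{(b,x)\in B\times\Omega: x\in K_b\}$.
\end{defi}

For $\Omega=\qd$ this is just continuity of $b\mapsto K_b$ with respect to $d_H$. Suppose that $\phi$ is
a continuous map from $\Sigma$ to a metric space and that each $\phi(b,\cdot)$ is injective. Then the sets
$\phi(b,K_b)$ form a continuous family as well and, by (C1), $(b,x)\mapsto(b,\phi(b,x))$ is a
homeomorphism between the two total spaces.

For the rest of this section $\Vert\cdot\Vert$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\lambda_d)$
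or to $\ell_2$. By compactness, the $L^2$-norm and $d_\infty$ induce the same topology on $\qd$.

\begin{lem}\label{lem:nearest}
Let $(K_b)_{b\in B}$ be a continuous family of convex subsets of $\qd$ and let $Q\in\qd$. Then the point
$s_Q(b)$ of $K_b$ closest to $Q$ in $L^2(\lambda_d)$ depends continuously on $b$.
\end{lem}
\begin{proof}
Let $b_n\to b$. By (C1) every subsequence of $(s_Q(b_n))$ has an accumulation point $x\in K_b$, and (C2)
gives $\Vert Q-x\Vert\le\Vert Q-s_Q(b)\Vert$. The closest point is unique, so $x=s_Q(b)$.
\end{proof}

We can now prove our topological tool. Write
$N_r:=\{\xb\in[0,1]^d:\max_ix_i-\min_ix_i\le r\}$. Step~2 below adapts the stabilization argument for
continuous fields of Hilbert spaces (see \cite{DD,Kasparov}), and Steps~3 and~4 carry a parameter through
Keller's classical argument (see \cite[Chapter III]{BP}). The general theory of Hilbert cube bundles is
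developed in \cite{TW}; we will not need it.

\begin{thm}\label{thm:tool}
Let $B$ be a metric space and $(K_b)_{b\in B}$ a continuous family of convex subsets of $\qd$ with total
space $\Sigma$. Suppose that for every $b\in B$ and every $r>0$ there are $Q_+,Q_-\in K_b$ with
\begin{equation}\label{eq:bump}
Q_+\ge Q_-,\qquad Q_+\neq Q_-,\qquad Q_+=Q_-\ \text{ outside } N_r .
\end{equation}
Then there is a homeomorphism $B\times\HH\to\Sigma$ mapping $\{b\}\times\HH$ onto $\{b\}\times K_b$ for
every $b$.
\end{thm}
\begin{proof}
Fix a dense sequence $(Q_m)_{m\ge1}$ in $\qd$. Since metric projections are non-expansive, the points
$s_{Q_m}(b)$ are dense in $K_b$. Put
$$
c(b):=\sum_{m\ge1}2^{-m}s_{Q_m}(b)\in K_b,\qquad v_m(b):=s_{Q_m}(b)-c(b),
$$
and let $S_b$ be the closed linear span of $K_b-c(b)$, which is also that of $v_1(b),v_2(b),\ldots$ By a
\emph{field} we mean a continuous map $u:B\to L^2(\lambda_d)$ with $u(b)\in S_b$ for all $b$. Each $v_m$
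is a field.

\smallskip\noindent
\emph{Step 1: for fields $w_1,\ldots,w_n$ and $\eta>0$ there is a field $u$ with $\Vert u\Vert=1$ and
$|\langle u,w_i\rangle|\le\eta$ on $B$ for all $i$.}
Let $w(b):=\sum_i|w_i(b)|\in L^2(\lambda_d)$. As $\lambda_d(N_r)\to0$ for $r\to0$, each point of $B$ has
a neighbourhood on which $\Vert w(b)\one_{N_r}\Vert<\eta/2$ for some constant $r>0$. A partition of unity
yields a continuous function $r:B\to(0,\infty)$ with $\Vert w(b)\one_{N_{r(b)}}\Vert<\eta/2$ for all $b$.
Consider the inequality
\begin{equation}\label{eq:cone}
\int_{[0,1]^d\setminus N_{r(b)}}|u|\,w(b)\,d\lambda_d<\frac{\eta}{2}\int_{[0,1]^d}u\,d\lambda_d .
\end{equation}
For fixed $b$ its solutions $u$ form a convex set. Both sides are continuous in $(b,u)$, because
$r\mapsto\lambda_d(N_r)$ is continuous. Given $b_0$, choose $Q_\pm\in K_{b_0}$ as in \eqref{eq:bump} with
$r=r(b_0)$. The field $s_{Q_+}-s_{Q_-}$ satisfies \eqref{eq:cone} at $b_0$, where the left-hand side
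vanishes, and hence near $b_0$. A second partition of unity gives a field $u$ satisfying \eqref{eq:cone}
on all of $B$. It vanishes nowhere, and since $\int u\,d\lambda_d\le\Vert u\Vert$ we get
$|\langle u,w_i\rangle|\le\int|u|\,w\,d\lambda_d\le\eta\Vert u\Vert$. It remains to normalize $u$.

\smallskip\noindent
\emph{Step 2: there are fields $e_1,e_2,\ldots$ forming an orthonormal basis of every $S_b$.}
Let $(m_n)$ be a sequence containing each positive integer infinitely often. Suppose that orthonormal
fields $e_1,\ldots,e_{n-1}$ have been found, and let $P$ denote, for each $b$, the orthogonal projection
onto their orthogonal complement. Apply Step~1 to $e_1,\ldots,e_{n-1},Pv_{m_n}$ and $\eta=\frac1{4n}$,
and put $y:=Pv_{m_n}+\frac1nPu$. Then $\Vert Pu\Vert^2\ge1-(n-1)\eta^2\ge\frac12$, so
$\langle y,u\rangle\ge-\frac1{4n}+\frac1{2n}>0$, and we may set $e_n:=y/\Vert y\Vert$. The distance from
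$v_{m_n}$ to the span of $e_1,\ldots,e_n$ is at most $\frac1n$. Hence the closed span of all $e_n(b)$
contains every $v_m(b)$.

\smallskip\noindent
\emph{Step 3: passing to strictly convex sets.}
For $(b,Q)\in\Sigma$ let $\xb(b,Q):=(\langle Q-c(b),e_n(b)\rangle)_{n\ge1}\in\ell_2$. This map is
continuous, since its coordinates and its norm $\Vert Q-c(b)\Vert$ are, and it is injective for fixed
$b$. The set $A_b:=\xb(b,K_b)$ is compact and convex and contains $\mathbf{0}$. Every non-zero continuous
linear functional on $\ell_2$ takes both signs on $A_b$, because the $v_m(b)$ span a dense subspace of
$S_b$ and $\sum_m2^{-m}v_m(b)=0$.

Let $p_b(\yb):=\inf\{s>0:\yb\in sA_b\}\in[0,\infty]$. This function is convex, positively homogeneous,
and positive for $\yb\ne\mathbf{0}$. The continuous injection $\xb\mapsto\xb/(1+\Vert\xb\Vert)$ maps
$A_b=\{p_b\le1\}$ onto the convex set
$$
L_b:=\{\yb\in\ell_2:\ p_b(\yb)+\Vert\yb\Vert\le1\}.
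$$
It therefore suffices to prove the assertion for the continuous family $(L_b)_{b\in B}$. A non-zero
continuous linear functional still takes both signs on $L_b$, and it has only one maximizer there.
Indeed, two different maximizers would not be positively proportional. Their midpoint $\yb$ would thus
satisfy $p_b(\yb)+\Vert\yb\Vert<1$, and a multiple of $\yb$ in $L_b$ would give a larger value.

Let $\pi_n$ be the projection onto the first $n$ coordinates and $L_b^n:=\pi_n(L_b)$. By the above,
$L_b^n$ is a convex body in $\mathbb{R}^n$, and each of its boundary points has exactly one preimage in
$L_b$.

\smallskip\noindent
\emph{Step 4: coordinates.}
For $\yb\in L_b$ let $[a_n^-,a_n^+]$ be the set of all $s$ with $(\pi_{n-1}\yb,s)\in L_b^n$. If $n=1$ or
if $\pi_{n-1}\yb$ is interior to $L_b^{n-1}$, then $a_n^-<a_n^+$, and $(\pi_{n-1}\yb,s)$ is interior to
$L_b^n$ precisely for $a_n^-<s<a_n^+$ (see \cite[Theorem 6.8]{Rock}). We call this the regular case.
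Otherwise $a_n^-=a_n^+$ by Step~3, and $\pi_n\yb$ is a boundary point of $L_b^n$. Define recursively
$$
z_n:=\frac{2y_n-a_n^--a_n^+}{a_n^+-a_n^-}\,\Big(1-\sum_{i<n}z_i^2\Big)^{1/2}
$$
in the regular case, and $z_n:=0$ otherwise. By induction on $n$, the vector $(z_1,\ldots,z_n)$ depends
only on $b$ and $\pi_n\yb$, and it defines a bijection from $L_b^n$ onto the closed Euclidean unit ball
which maps the boundary onto the sphere. In fact, each segment $[a_n^-,a_n^+]$ is mapped affinely onto
the corresponding section of the ball.

Next we show, again by induction, that $z_n$ is continuous in $(b,\yb)$. At a non-regular point the square
root vanishes, and continuity follows from $z_n^2\le1-\sum_{i<n}z_i^2$. At a regular point it is enough
to show that $a_n^\pm$ are continuous. By (C1), $a_n^+$ is upper and $a_n^-$ is lower semicontinuous. If
$a_n^-<s<a_n^+$, then $(\pi_{n-1}\yb,s)$ is interior to a simplex with vertices in $L_b^n$. Applying (C2)
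to preimages of the vertices shows $(\pi_{n-1}\yb',s)\in L_{b'}^n$ for all $(b',\yb')$ close to
$(b,\yb)$. This gives the opposite semicontinuities.

Consequently $\yb\mapsto(z_n)_{n\ge1}$ is a continuous injection of $L_b$ into
$\mathbb{B}:=\{\mathbf{z}\in\HH:\sum_nz_n^2\le1\}$. Its image is compact and has the same
finite-dimensional projections as $\mathbb{B}$, so it equals $\mathbb{B}$. Thus the total space of
$(L_b)$ is homeomorphic to $B\times\mathbb{B}$ by a map preserving $b$. Finally,
$\mathbf{z}\mapsto(2^{-n}z_n)_{n\ge1}$ embeds $\mathbb{B}$ affinely in $\ell_2$, so $\mathbb{B}$ is
homeomorphic to $\HH$ by Theorem~\ref{thm:keller}(i).
\end{proof}

\section{Copulas with given diagonal under perturbations of the diagonal}

The diagonal records the value of the largest coordinate but not its position. We first show that
prescribing both leads to a stable problem, and then study what happens when the position is forgotten.

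\subsection{Marked vectors and their profiles}

\begin{defi}
A \emph{marked vector} with copula $C\in\cd$ is a pair $(\Xb,J)$, where $\Xb\sim C$ and $J$ is an
$[d]$-valued random variable with $X_J=T:=\max_iX_i$ almost surely. Its \emph{profile} is
$\Fb=(F_1,\ldots,F_d)$, where $F_j(t):=\PP(J=j,\,T\le t)$.
\end{defi}

Let $\mathcal{F}_d$ be the set of all $d$-tuples $\Fb$ of non-decreasing $1$-Lipschitz functions on
$[0,1]$ with $F_j(0)=0$ and $\delta_\Fb:=\sum_jF_j\in\dd$. It is compact with respect to
$\Vert\Fb\Vert:=\sum_j\Vert F_j\Vert_\infty$. The (almost everywhere defined) derivatives of $\Fb$ and
$\Gb$ are denoted by $\mathbf{f}$ and $\mathbf{g}$. Since $F_j(t)-F_j(s)\le\PP(s<X_j\le t)$, every profile
belongs to $\mathcal{F}_d$, and $\delta_\Fb=\delta_C$.

We write $\cd[\Fb]$ for the set of copulas of marked vectors with profile $\Fb$. The laws of marked
vectors form a convex, weakly compact set of probability measures on the compact space
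$\{(\xb,j):x_j=\max_ix_i\}$. Copula and profile are uniformly Lipschitz (sub-)distribution functions, so
they depend continuously, and of course affinely, on the law. Hence
\begin{equation}\label{eq:graph}
\{(\Fb,C)\in\mathcal{F}_d\times\cd:\ C\in\cd[\Fb]\}\quad\text{is convex and compact.}
\end{equation}
The construction in the first part of the next lemma is the one used by Ansari \cite{Ansari}, whose choice
corresponds to $F_1=\cdots=F_d$.

\begin{lem}\label{lem:exist}
Let $\Fb\in\mathcal{F}_d$ and $\delta=\delta_\Fb$.
\begin{enumerate}[label=(\roman*)]
\item There is a marked vector with profile $\Fb$ whose maximum is almost surely attained by only one
coordinate on the event $\{T\in U_\delta\}$.
\item Every marked vector with profile $\Fb$ satisfies $X_1=\cdots=X_d$ almost surely on
$\{T\notin U_\delta\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Choose $(T,J)$ with $\PP(J=j,\,T\le t)=F_j(t)$. For $i\in[d]$ put $G:=\delta-F_i$ and
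$H(t):=t-F_i(t)$, and set $X_i:=T$ on $\{J=i\}$ and $X_i:=H^-(G(T))$ on $\{J\ne i\}$. By
Lemma~\ref{lem:quantile}, $X_i\le T$ and $\PP(X_i\le t)=F_i(t)+H(t)=t$. If $J\ne i$ and $T\in U_\delta$,
then $G(T)<H(T)$, and continuity of $H$ gives $X_i<T$.

(ii) For $t\notin U_\delta$ we have $\PP(X_i\le t<T)=t-\delta(t)=0$. Using a countable dense set of such
$t$ we see that $(X_i,T)\subseteq U_\delta$ almost surely. So if $X_i<T\notin U_\delta$, then $T$ is the
right endpoint of one of the countably many components of $U_\delta$. This has probability zero, as
$\delta$ is continuous.
\end{proof}

The following lemma is a weighted form of the fact that a finite cover by intervals has a subcover in
which no point is covered more than twice.

\begin{lem}\label{lem:cover}
Let $Y\le T$ be $[0,1]$-valued random variables, $A_t:=\{Y\le t<T\}$, and $\eta>0$. Then there is an
event $E$ with
$$
\min\{\eta,\PP(A_t)\}\le\PP(E\cap A_t)\le2\eta\qquad\text{for all }t\in[0,1].
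$$
\end{lem}
\begin{proof}
Call a random variable $w$ admissible if $0\le w\le1$ and $\EE(w\one_{A_s})\ge\min\{\eta,\PP(A_s)\}$ for
all $s$. The admissible variables form a non-empty closed convex subset of $L^2(\PP)$. Let $w$ be its
element of minimal norm, and suppose that $\EE(w\one_{A_t})>2\eta$ for some $t$.

Splitting $w\one_{A_t}$ at suitable quantiles $y$ of $Y$ and $z$ of $T$, we find
$0\le w_1,w_2\le w\one_{A_t}$ with $\EE w_1=\EE w_2=\eta$ such that
\begin{align*}
w_1&=w\ \text{ on }A_t\cap\{Y<y\}, & w_1&=0\ \text{ on }\{Y>y\},\\
w_2&=w\ \text{ on }A_t\cap\{T>z\}, & w_2&=0\ \text{ on }\{T<z\}.
\end{align*}
Let $w':=\max\{w_1,w_2\}$ on $A_t$ and $w':=w$ elsewhere. Consider $s\le t$. If $s<y$, then $w'=w$ on
$A_s$. If $s\ge y$, then $w_1$ vanishes outside $A_s$, so $\EE(w'\one_{A_s})\ge\eta$. Consider $s>t$. If
$s\ge z$, then $w'=w$ on $A_s$, and if $s<z$, then $w_2$ vanishes outside $A_s$. Thus $w'$ is admissible.
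But $0\le w'\le w$ and $\EE(w'\one_{A_t})\le2\eta<\EE(w\one_{A_t})$, which contradicts minimality.

Hence $\EE(w\one_{A_t})\le2\eta$ for all $t$, and we can take $E:=\{\xi\le w\}$ with an independent
uniform random variable $\xi$.
\end{proof}

\begin{thm}\label{thm:lip}
For all $\Fb,\Fb^*\in\mathcal{F}_d$ we have $d_H(\cd[\Fb],\cd[\Fb^*])\le9d\,\Vert\Fb-\Fb^*\Vert$.
\end{thm}
\begin{proof}
Let $\varepsilon:=\Vert\Fb-\Fb^*\Vert>0$ and $\eta:=\frac32\varepsilon$. For random variables $Y,Z$ put
$$
\chi(Y,Z):=\sup_t\PP\big(\{Y\le t\}\,\triangle\,\{Z\le t\}\big).
$$
This is a pseudometric, and $d_\infty(C,C^*)\le\sum_i\chi(X_i,X_i^*)$ whenever $\Xb\sim C$ and
$\Xb^*\sim C^*$. Given a marked vector $(\Xb,J)$ with profile $\Fb$, it thus suffices to construct a
marked vector $(\Xb^*,J^*)$ with profile $\Fb^*$ and $\chi(X_i,X_i^*)\le6\eta$ for all $i$.

(i) We begin with the maximum and its index. Let $R:=F_J(T)$. The pair $(J,R)$ is uniformly distributed
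on $S:=\{(j,v):0<v\le F_j(1)\}$, a union of intervals of total length one, and $T=F_J^-(R)$ almost
surely. Define $S^*$ analogously. The event $E_0:=\{(J,R)\notin S^*\}$ has probability
$\sum_j(F_j(1)-F_j^*(1))^+\le\varepsilon/2$. Set $(J^*,R^*):=(J,R)$ outside $E_0$, and on $E_0$ draw
$(J^*,R^*)$ uniformly from $S^*\setminus S$. Then $T^*:=(F^*_{J^*})^-(R^*)$ satisfies
$\PP(J^*=j,\,T^*\le t)=F_j^*(t)$. Outside $E_0$ the conditions $T\le t$ and $T^*\le t$ read
$R\le F_J(t)$ and $R\le F_J^*(t)$. Therefore
\begin{equation}\label{eq:maxclose}
\PP\big(E_0\cup(\{T\le t\}\,\triangle\,\{T^*\le t\})\big)\le
\frac\varepsilon2+\sum_j|F_j(t)-F_j^*(t)|\le\eta .
\end{equation}

(ii) Fix $i$. Put $Y:=T^*$ on $\{J^*=i\}$ and $Y:=\min\{X_i,T^*\}$ on $\{J^*\ne i\}$. Outside $E_0$ the
same formula with $T$ in place of $T^*$ gives $X_i$. So \eqref{eq:maxclose} yields $\chi(X_i,Y)\le\eta$
and, in particular, $|\PP(Y\le t)-t|\le\eta$ for all $t$.

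Apply Lemma~\ref{lem:cover} to $Y\le T^*$, and let $Y':=T^*$ on $E$ and $Y':=Y$ elsewhere. Then
$\chi(Y,Y')\le2\eta$ and $\PP(Y'\le t)=\PP(Y\le t)-\PP(E\cap A_t)$. Since
$\PP(A_t)=\PP(Y\le t)-\delta_{\Fb^*}(t)$, we obtain
\begin{equation}\label{eq:below}
t-3\eta\le\PP(Y'\le t)\le\max\{\PP(Y\le t)-\eta,\ \delta_{\Fb^*}(t)\}\le t .
\end{equation}

(iii) We have $Y'=T^*$ on $\{J^*=i\}$, so \eqref{eq:below} gives
$\PP(J^*\ne i,\,Y'\le t)\le t-F_i^*(t)$. By Lemma~\ref{lem:quantile} we can define $X_i^*\le Y'$ on
$\{J^*\ne i\}$ with $\PP(J^*\ne i,\,X_i^*\le t)=t-F_i^*(t)$. On $\{J^*=i\}$ put $X_i^*:=T^*$. Then
$X_i^*$ is uniformly distributed and $X_i^*\le Y'\le T^*$, so \eqref{eq:below} shows
$\chi(Y',X_i^*)\le3\eta$. Altogether $\chi(X_i,X_i^*)\le6\eta$.

Carrying out (ii) and (iii) for each $i$, with the same pair $(T^*,J^*)$, produces the required marked
vector.
\end{proof}

\subsection{Limits of families with given diagonal}

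Let $\mathcal{G}_d$ be the compact set of all $\Gb\in\mathcal{F}_d$ with $g_1\ge\cdots\ge g_d$ almost
everywhere. For $\Fb\in\mathcal{F}_d$ and $\Gb\in\mathcal{G}_d$ we write $\Fb\prec\Gb$ if
$\mathbf{f}(t)\prec\mathbf{g}(t)$ for almost every $t$. Equivalently, $\delta_\Fb=\delta_\Gb$ and the
function $G_1+\cdots+G_{|I|}-\sum_{j\in I}F_j$ is non-decreasing for every $I\subseteq[d]$. Together with
\eqref{eq:graph} this shows that
$$
\KK(\Gb):=\bigcup_{\Fb\prec\Gb}\cd[\Fb]
$$
is convex and compact. To $\Gb\in\mathcal{G}_d$ with $\delta_\Gb=\delta$ and to $s\in[0,d]$ we attach the
vectors $\sg^\Gb(t)$ and $\tb(s)$ in $\mathbb{R}^{d-1}$ with coordinates
$$
\sigma_k^\Gb(t):=g_1(t)+\cdots+g_k(t)-\tfrac kd\,\delta'(t),\qquad
\tau_k(s):=\min\{s,k\}-\tfrac kd\,s .
$$
Then $\mathbf{0}\le\sg^\Gb\le\tb(\delta')$ coordinatewise. Notice that $\tb(0)=\tb(d)=\mathbf{0}$, and
that all coordinates of $\tb(s)$ are positive for $0<s<d$. The lower bound is attained by
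$\underline{\Gb}_\delta:=(\delta/d,\ldots,\delta/d)$, and the upper bound by the profile
$\overline{\Gb}_\delta$ with derivatives $\min\{1,(\delta'-k+1)^+\}$, $k\in[d]$. Every
$\Fb\in\mathcal{F}_d$ with $\delta_\Fb=\delta$ satisfies $\Fb\prec\overline{\Gb}_\delta$, so
\begin{equation}\label{eq:topbottom}
\KK(\overline{\Gb}_\delta)=\cd^\delta,\qquad \KK(\underline{\Gb}_\delta)=\cd[\underline{\Gb}_\delta].
\end{equation}

\begin{lem}\label{lem:Kcont}
The map $\Gb\mapsto\KK(\Gb)$ is continuous on $\mathcal{G}_d$ with respect to $d_H$.
\end{lem}
\begin{proof}
Let $\Gb,\Gb^*\in\mathcal{G}_d$ and $\Fb\prec\Gb$. Divide $[0,1]$ into $m$ intervals of equal length. On
each of these intervals $I$ the increment of $\Fb$ is majorized by that of $\Gb$, so it is obtained from
the latter by applying a doubly stochastic matrix $A_I$. Define $\Fb^*$ by $\Fb^*(0)=\mathbf{0}$ and
$\mathbf{f}^*:=A_I\mathbf{g}^*$ on $I$. Then $\Fb^*\in\mathcal{F}_d$ and $\Fb^*\prec\Gb^*$. Doubly
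stochastic matrices are $\ell_1$-contractions, so the increments of $\Fb$ and $\Fb^*$ on $I$ differ by at
most $2\Vert\Gb-\Gb^*\Vert$ in the $\ell_1$-norm. As each $F_j-F_j^*$ is $1$-Lipschitz, it follows that
$\Vert\Fb-\Fb^*\Vert\le2m\Vert\Gb-\Gb^*\Vert+d/m$. By Theorem~\ref{thm:lip} and symmetry,
$$
d_H(\KK(\Gb),\KK(\Gb^*))\le9d\,\big(2m\Vert\Gb-\Gb^*\Vert+d/m\big).
$$
Since $m$ is arbitrary, this proves the lemma.
\end{proof}

\begin{lem}\label{lem:order}
Let $\Gb,\Gb^*\in\mathcal{G}_d$ with $\delta_\Gb=\delta_{\Gb^*}=\delta$. Then
$\KK(\Gb)\subseteq\KK(\Gb^*)$ if and only if $\sg^\Gb\le\sg^{\Gb^*}$ almost everywhere on $U_\delta$.
\end{lem}
\begin{proof}
The second condition says that $\mathbf{g}\prec\mathbf{g}^*$ almost everywhere on $U_\delta$. Assume it,
and let $(\Xb,J)$ have profile $\Fb\prec\Gb$. By Lemma~\ref{lem:exist}(ii) we may replace $J$ on
$\{T\notin U_\delta\}$ by an independent uniformly distributed index. The derivative of the new profile is
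$\mathbf{f}$ on $U_\delta$ and $(\delta'/d,\ldots,\delta'/d)$ elsewhere, and in both cases it is majorized
by $\mathbf{g}^*$. Hence the copula of $\Xb$ lies in $\KK(\Gb^*)$.

Conversely, assume the inclusion, and let $C\in\cd[\Gb]$ be the copula from Lemma~\ref{lem:exist}(i). Then
$C\in\cd[\Fb]$ for some $\Fb\prec\Gb^*$. On $\{T\in U_\delta\}$ the index $J$ is almost surely determined
by $\Xb$, so $\mathbf{g}=\mathbf{f}\prec\mathbf{g}^*$ almost everywhere on $U_\delta$.
\end{proof}

Let $\LL_d(\delta)$ denote the collection of all compact sets which are $d_H$-limits of a sequence
$(\cd^{\delta_n})$ with $\delta_n\to\delta$. Recall the functional $V$ from \eqref{eq:V}.

\begin{thm}\label{thm:limits}
Let $\delta\in\dd$.
\begin{enumerate}[label=(\roman*)]
\item $\LL_d(\delta)=\{\KK(\Gb):\Gb\in\mathcal{G}_d,\ \delta_\Gb=\delta\}$. Its smallest element
$\cd[\underline{\Gb}_\delta]$ is the limit along a sequence of simple diagonals $\delta_n\to\delta$.
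\item If $\delta_n\to\delta$, then $\limsup_nV(\delta_n)\le V(\delta)$. Moreover,
$d_H(\cd^{\delta_n},\cd^\delta)\to0$ if and only if $V(\delta_n)\to V(\delta)$.
\item The map $\delta^*\mapsto\cd^{\delta^*}$ is continuous at $\delta$ if and only if $V(\delta)=0$, i.e.,
if and only if $\delta'\in\{0,d\}$ almost everywhere on $U_\delta$. The set $\{V=0\}$ is a dense
$G_\delta$-subset of $\dd$, and its complement is dense too.
\end{enumerate}
\end{thm}
\begin{proof}
(i) If $\delta_n\to\delta$, then a subsequence of $(\overline{\Gb}_{\delta_n})$ converges to some
$\Gb\in\mathcal{G}_d$ with $\delta_\Gb=\delta$. By \eqref{eq:topbottom} and Lemma~\ref{lem:Kcont} we have
$\cd^{\delta_n}\to\KK(\Gb)$ along this subsequence.

Conversely, let $\Gb$ be given. Divide $[0,1]$ into $n$ intervals of equal length. On each such interval
$[a,b]$ let $g_k^n$ be the indicator function of its final segment of length $G_k(b)-G_k(a)$, and put
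$G_k^n(t):=\int_0^tg_k^n$. Then $G_k^n\le G_k$, with equality at the grid points. So
$\delta_n:=\sum_kG_k^n\in\dd$ and $\Gb^n\to\Gb$. The vector $\mathbf{g}^n$ is non-increasing with entries
in $\{0,1\}$, which means $\Gb^n=\overline{\Gb}_{\delta_n}$. Therefore $\cd^{\delta_n}\to\KK(\Gb)$. For
$\Gb=\underline{\Gb}_\delta$ all $g_k^n$ coincide and $\delta_n$ is simple. Minimality follows from
Lemma~\ref{lem:order}.

(ii) Define
$$
\Lambda(\Gb):=\int_0^1\big(t-\delta_\Gb(t)\big)\sum_{k=1}^{d-1}\sigma_k^\Gb(t)\,dt,\qquad
\Gb\in\mathcal{G}_d .
$$
Uniform convergence of profiles implies weak $L^2$-convergence of their derivatives, so $\Lambda$ is
continuous. If $\delta_\Gb=\delta$, then $\Lambda(\Gb)\le\Lambda(\overline{\Gb}_\delta)=V(\delta)$.
Equality holds if and only if $\sg^\Gb=\tb(\delta')$ almost everywhere on $U_\delta$, which by
Lemma~\ref{lem:order} means $\KK(\Gb)=\cd^\delta$. Every subsequence of $(\delta_n)$ has a further
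subsequence along which $\overline{\Gb}_{\delta_n}$ converges to some $\Gb$, and along it
$V(\delta_n)\to\Lambda(\Gb)$ and $\cd^{\delta_n}\to\KK(\Gb)$. Both assertions follow.

(iii) By (i) and (ii), $V$ is non-negative and upper semicontinuous, and it vanishes on the dense set of
simple diagonals. So it is continuous exactly at its zeros, and these form a dense $G_\delta$-set.
Finally, for $a\in(0,1)$ the diagonal $t\mapsto(1-a)\delta(t)+at^d$ lies strictly below the identity on
$(0,1)$ and has derivative in $(0,d)$ almost everywhere. So $V$ is positive there, and we may let $a\to0$.
\end{proof}

\subsection{Balanced copulas}

\begin{defi}
A copula is \emph{balanced} if it is the copula of a marked vector $(\Xb,J)$ for which $J$ is uniformly
distributed on $[d]$ and independent of $\max_iX_i$. The family of balanced copulas is denoted by $\cbal$.
\end{defi}

Thus $(\cbal)^\delta=\cd[\underline{\Gb}_\delta]$, and $\cbal$ is convex and compact by
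\eqref{eq:graph}. Breaking ties uniformly at random shows $\cds\subseteq\cbal$. By \eqref{eq:topbottom}
and Lemma~\ref{lem:order},
\begin{equation}\label{eq:allbal}
\cd^\delta\subseteq\cbal\quad\Longleftrightarrow\quad V(\delta)=0 .
\end{equation}
For instance, a bivariate copula concentrated on
$[0,\frac12]\times[\frac12,1]\cup[\frac12,1]\times[0,\frac12]$ is balanced, however asymmetrically its
mass is spread over the two squares. Since
$\Vert\underline{\Gb}_\delta-\underline{\Gb}_{\delta^*}\Vert=\Vert\delta-\delta^*\Vert_\infty$,
Theorem~\ref{thm:lip} gives
\begin{equation}\label{eq:ballip}
d_H\big((\cbal)^\delta,(\cbal)^{\delta^*}\big)\le9d\,\Vert\delta-\delta^*\Vert_\infty .
\end{equation}

\begin{thm}\label{thm:open}
For $C\in\cd$ the following conditions are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $C$ is balanced.
\item There is a continuous map $s:\dd\to\cd$ with $s(\delta)\in\cd^\delta$ for all $\delta$ and
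$s(\delta_C)=C$.
\item $\Delta:\cd\to\dd$ is open at $C$.
\item $C$ is a uniform limit of copulas with simple diagonals.
\end{enumerate}
\end{thm}
\begin{proof}
If (a) holds, apply Lemma~\ref{lem:nearest} with $Q=C$ to the family $((\cbal)^\delta)_{\delta\in\dd}$,
which is continuous by \eqref{eq:ballip}. This gives (b), and (b) clearly implies (c). As the simple
diagonals are dense, (c) implies (d). Finally, (d) implies (a) by \eqref{eq:allbal}, because $\cbal$ is
closed.
\end{proof}

In particular, a construction of copulas with given diagonal which works for all diagonals and is
continuous in the diagonal can only produce balanced copulas. These are topologically rare.

\begin{thm}\label{thm:zset}
$\cbal$ is a $Z$-set of $\cd$, and some homeomorphism $[0,1]\times\HH\to\cd$ maps $\{0\}\times\HH$ onto
$\cbal$. In particular, the copulas whose diagonal belongs to the co-meagre set $\{V=0\}$ form a nowhere
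dense subset of $\cd$.
\end{thm}
\begin{proof}
We use ordinal sums, as is done in \cite{DFT}. By \eqref{eq:allbal} there is a copula $R\notin\cbal$. For
$a\in(0,1)$ and $C\in\cd$, the ordinal sum $\mathcal{OS}_a(C,R)$ is the distribution function of the
mixture of $a\Xb$ and $(a,\ldots,a)+(1-a)\mathbf{Y}$ with weights $a$ and $1-a$, where $\Xb\sim C$ and
$\mathbf{Y}\sim R$. It depends continuously on $C$ and has distance at most $(d+1)(1-a)$ from $C$. If it
were balanced, conditioning a corresponding marked vector on $\{T>a\}$ and rescaling would show that $R$
is balanced. So $\cbal$ is a $Z$-set.

The affine map $\Delta$ sends $\cbal$ onto $\dd$, which contains the linearly independent functions
$t^p$, $p\in[1,2]$. Hence $\cbal$ is infinite-dimensional and Theorem~\ref{thm:keller}(iii) applies. The
last assertion follows from \eqref{eq:allbal} and Theorem~\ref{thm:limits}(iii).
\end{proof}

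\begin{exa}
Let $d=2$, and let $C$ be the copula of $(X,\,X+\frac13\bmod1)$ with $X$ uniform. Its diagonal $\delta$
has slopes $0,1,2$ on the three thirds of $[0,1]$, and $C(\frac13,\frac23)=\frac13$. A balanced copula
$C^*$ with the same diagonal satisfies
$$
C^*(\tfrac13,\tfrac23)\le\PP(T\le\tfrac13)+\PP(J=2,\,T\le\tfrac23)=0+\tfrac12\,\delta(\tfrac23)=\tfrac16 .
$$
By Theorem~\ref{thm:limits}(i) there are diagonals $\delta_n\to\delta$ with
$\lim_nd_H(\mathcal{C}_2^{\delta_n},\mathcal{C}_2^\delta)\ge\frac16$. No bivariate diagonal admits a
larger jump. Indeed, all limit sets lie between $\hat{\mathcal{C}}_2^\delta$ and $\mathcal{C}_2^\delta$.
A bivariate copula differs from its transpose by at most $\frac13$ (see \cite{KM,Nelsen}), and hence from
its symmetrization by at most $\frac16$.
\end{exa}

\section{Bundle properties of $\cd$, $\qd$ and their exchangeable subclasses}

The next two lemmas verify the two assumptions of Theorem~\ref{thm:tool}.

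\begin{lem}\label{lem:families}
Let $\mathcal{A}$ be one of the families $\cds,\cbal,\qds,\qd$. Then
$d_H(\mathcal{A}^\delta,\mathcal{A}^{\delta^*})\le9d\,\Vert\delta-\delta^*\Vert_\infty$ for all
$\delta,\delta^*\in\dd$. For $\qds$ and $\qd$ the factor $9d$ can be replaced by $1$.
\end{lem}
\begin{proof}
For $\cbal$ this is \eqref{eq:ballip}. For $\qd$ we use the familiar Lipschitz bounds (compare \cite{LP})
$$
\underline{Q}_\delta(\xb):=\max_{t\in[0,1]}\Big(\delta(t)-\sum_i(t-x_i)^+\Big),\qquad
\overline{Q}_\delta(\xb):=\min_{t\in[0,1]}\Big(\delta(t)+\sum_i(x_i-t)^+\Big).
$$
Both functions are non-decreasing and $1$-Lipschitz in each argument, have diagonal $\delta$, and depend
$1$-Lipschitz continuously on $\delta$. Every element of $\qd^\delta$ lies between them; in particular
$\underline{Q}_\delta\le M$ and $\overline{Q}_\delta\ge W$. For $Q\in\qd^\delta$ it follows that
$$
Q^*:=\max\{\underline{Q}_{\delta^*},\min\{Q,\overline{Q}_{\delta^*}\}\}\in\qd^{\delta^*}.
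$$
The same formula with $\delta$ in place of $\delta^*$ returns $Q$, so
$d_\infty(Q,Q^*)\le\Vert\delta-\delta^*\Vert_\infty$.

Averaging over all permutations of the arguments is $1$-Lipschitz, preserves diagonals, and maps $\cbal$
onto $\cds$ and $\qd$ onto $\qds$. This settles the other two cases.
\end{proof}

The proof of the second lemma inserts a product measure next to the diagonal, an idea which also appears
in \cite[Lemma 3.5]{DFT}.

\begin{lem}\label{lem:bump}
For every $\delta\in\dd^\circ$ and every $r>0$ there are $Q_+,Q_-\in\cds^\delta$ satisfying
\eqref{eq:bump}.
\end{lem}
\begin{proof}
Let $\alpha$ and $\beta$ be the probability measures on $[0,1]$ with distribution functions
$(d\cdot t-\delta(t))/(d-1)$ and $\delta(t)$. The difference of these two functions is
$\frac d{d-1}(t-\delta(t))$. If $Y_1,\ldots,Y_{d-1}$ have law $\alpha$, $Y_d$ has law $\beta$, and
$Y_i\le Y_d$ for all $i$, then permuting the coordinates uniformly at random gives a vector whose
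distribution function belongs to $\cds^\delta$.

Let $t_0\in(0,1)$ maximize $t-\delta(t)$, and choose $0<h\le r/2$ with
$I:=[t_0-h,t_0+h]\subseteq U_\delta$. Maximality gives
$\delta(t_0)-\delta(t_0-h)\le h\le\delta(t_0+h)-\delta(t_0)$, so $\alpha([t_0-h,t_0])\ge h$ and
$\beta([t_0,t_0+h])\ge h$. Let $\alpha_0$ and $\beta_0$ be the normalized restrictions of $\alpha$ and
$\beta$ to these two intervals, and let $a$ and $b$ be their continuous distribution functions.

The function $a-b$ vanishes outside $I$, and $t-\delta(t)$ is bounded away from zero on $I$. For small
$c>0$, therefore, $\alpha-c\alpha_0$ and $\beta-c\beta_0$ are measures of mass $1-c$, and the
distribution function of the first dominates that of the second. So the comonotone measure $\nu$ on
$[0,1]^d$ with marginals $\alpha-c\alpha_0$ ($d-1$ times) and $\beta-c\beta_0$ is concentrated on
$\{\yb:y_i\le y_d\text{ for all }i\}$.

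For a copula $D$ let $\nu_D$ be the probability measure with distribution function
$D(a(y_1),\ldots,a(y_{d-1}),b(y_d))$. Then $\nu+c\nu_D$ is the law of a vector $\mathbf{Y}$ as in the
first paragraph. Let $Q_-$ and $Q_+$ be the resulting elements of $\cds^\delta$ for $D=\Pi$ and for the
Farlie--Gumbel--Morgenstern copula $D(\mathbf{u})=\Pi(\mathbf{u})+\prod_iu_i(1-u_i)$, respectively. Then
$Q_+-Q_-$ is the symmetrization of
$$
c\,b(y_d)\big(1-b(y_d)\big)\prod_{i<d}a(y_i)\big(1-a(y_i)\big),
$$
which is non-negative, not identically zero, and zero outside $I^d\subseteq N_r$.
\end{proof}

Each of our families contains $\cds$, and $(\delta,Q)\mapsto Q$ identifies the total space of
$(\mathcal{A}^\delta)_{\delta\in B}$ with $\bigcup_{\delta\in B}\mathcal{A}^\delta$. Theorem~\ref{thm:tool}
with $B=\dd^\circ$ therefore gives the positive half of the answer.

\begin{thm}\label{thm:trivial}
Let $d\ge2$ and let $\mathcal{A}$ be one of the families $\cds,\cbal,\qds,\qd$. Then there is a
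homeomorphism $h:\dd^\circ\times\HH\to\mathcal{A}\setminus\{M\}$ with
$h(\{\delta\}\times\HH)=\mathcal{A}^\delta$ for every $\delta\in\dd^\circ$.
\end{thm}

For the family of all copulas the answer is as follows.

\begin{thm}\label{thm:criterion}
Let $d\ge2$ and let $B$ be an arbitrary non-empty subset of $\dd^\circ$. The following conditions are
equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\Delta:\cd\to\dd$ is a trivial $\HH$-bundle over $B$.
\item $\Delta:\cd\to\dd$ is an $\HH$-bundle over $B$.
\item The restriction $\Delta:\bigcup_{\delta\in B}\cd^\delta\to B$ is an open map.
\item The restriction of $V$ to $B$ is continuous.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) because projections are open. The family
$(\cd^\delta)_{\delta\in B}$ always satisfies (C1), and (c) says that it satisfies (C2). So (c) is
equivalent to the continuity of this family, which is equivalent to (d) by Theorem~\ref{thm:limits}(ii).
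If the family is continuous, then Lemma~\ref{lem:bump} and Theorem~\ref{thm:tool} give (a).
\end{proof}

\begin{cor}\label{cor:examples}
The map $\Delta:\cd\to\dd$ is a trivial $\HH$-bundle over each singleton in $\dd^\circ$, over the set of
convex diagonals in $\dd^\circ$, and over the co-meagre set $\dd^\circ\cap\{V=0\}$. It is not an
$\HH$-bundle over any non-empty open subset of $\dd$.
\end{cor}
\begin{proof}
If convex diagonals converge uniformly, their derivatives converge almost everywhere. So the restriction
of $V$ to the convex diagonals is continuous by dominated convergence. On the other sets listed $V$ is
constant. By Theorem~\ref{thm:limits}(iii), every non-empty open set contains a diagonal with
$V(\delta)>0$, necessarily in $\dd^\circ$, together with a sequence of zeros of $V$ converging to it.
\end{proof}

In particular, the homeomorphisms $[0,1]\times\HH\to\mathcal{Q}_2^\delta$ of \cite[Theorem 3.7]{DFT},
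which map $\{0\}\times\HH$ onto $\mathcal{C}_2^\delta$, cannot be chosen continuously in $\delta$ on any
non-empty open set, as this would imply (C2). The retractions $\mathcal{Q}_2^\delta\to\mathcal{C}_2^\delta$
obtained there cannot be glued together either.

\begin{cor}\label{cor:noretraction}
Every continuous map $\Phi:\qd\to\cd$ which preserves diagonals takes its values in the $Z$-set $\cbal$.
Hence no retraction and no homeomorphism from $\qd$ onto $\cd$ preserves diagonals.
\end{cor}
\begin{proof}
Let $Q\in\qd$ and $\delta_n\to\delta_Q$. Lemma~\ref{lem:families} provides $Q_n\in\qd^{\delta_n}$ with
$Q_n\to Q$. Then $\Phi(Q_n)\in\cd^{\delta_n}$ converges to $\Phi(Q)$, so $\Phi(Q)$ is balanced by
Theorem~\ref{thm:open}.
\end{proof}

\section{Diagonal maps in different dimensions}

According to \cite[Corollary 4.6]{DFT} the spaces $\cd,\cds,\qd,\qds$ are all homeomorphic to $\HH$. We
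now decide which of them remain homeomorphic when the partition into fibres is taken into account.

\begin{defi}
Two families $\mathcal{A}\subseteq\qd$ and $\mathcal{A}'\subseteq\mathcal{Q}_{d'}$ are \emph{diagonally
equivalent} if there is a homeomorphism $\Phi:\mathcal{A}\to\mathcal{A}'$ such that $\Phi(Q_1)$ and
$\Phi(Q_2)$ have the same diagonal if and only if $Q_1$ and $Q_2$ do.
\end{defi}

For the compact families considered here $\Delta$ is a quotient map. Such a $\Phi$ therefore induces a
homeomorphism $\varphi:\dd\to\mathcal{D}_{d'}$ with $\Delta\circ\Phi=\varphi\circ\Delta$.

\begin{thm}\label{thm:same}
All the families $\cds,\cbal,\qds,\qd$, with $d\ge2$ arbitrary, are diagonally equivalent to each other.
For two of these families with the same $d$ the homeomorphism can be chosen to preserve diagonals.
\end{thm}
\begin{proof}
Let $\mathcal{A}\subseteq\qd$ and $\mathcal{A}'\subseteq\mathcal{Q}_{d'}$ be two of the families, and let
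$h,h'$ be the homeomorphisms from Theorem~\ref{thm:trivial}. By Theorem~\ref{thm:keller}(i) and (ii) there
is a homeomorphism $\varphi:\dd\to\mathcal{D}_{d'}$ with $\varphi(\delta_M)=\delta_M$; for $d=d'$ take the
identity. Then $h'\circ(\varphi\times\mathrm{id})\circ h^{-1}$ is a homeomorphism from
$\mathcal{A}\setminus\{M\}$ onto $\mathcal{A}'\setminus\{M\}$. It extends to the one-point
compactifications $\mathcal{A}$ and $\mathcal{A}'$, and the extension has the required property.
\end{proof}

To treat $\cd$ we show that the way in which the limit sets of Theorem~\ref{thm:limits} are nested
reveals $d$.

\begin{lem}\label{lem:poset}
Let $\delta\in\dd$ and $\delta^*\in\mathcal{D}_{d'}$. If $\LL_d(\delta)$ and $\LL_{d'}(\delta^*)$, ordered
by inclusion, are isomorphic and have more than one element, then $d=d'$.
\end{lem}
\begin{proof}
It suffices to express $d$ in terms of the order of $\LL_d(\delta)$. By Theorem~\ref{thm:limits}(iii) the
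set $S:=\{t\in U_\delta:0<\delta'(t)<d\}$ has positive measure.

For $0<s<d$ let $P_s$ be the set of all $\sg\in\mathbb{R}^{d-1}$ such that $\sg\le\tb(s)$ and the sequence
$(0,\sigma_1,\ldots,\sigma_{d-1},0)$ is concave. With $\sigma_0=\sigma_d=0$, the substitution
$g_k=\sigma_k-\sigma_{k-1}+s/d$ identifies $P_s$ with the set of vectors $1\ge g_1\ge\cdots\ge g_d\ge0$
with sum $s$. By Theorem~\ref{thm:limits}(i) and Lemma~\ref{lem:order} we may thus identify
$\LL_d(\delta)$ with the set of (classes of) measurable functions $\sg$ on $S$ with
$\sg(t)\in P_{\delta'(t)}$, ordered coordinatewise almost everywhere. Its least element is $\mathbf{0}$
and its greatest element is $\tb:=\tb(\delta')$. Each $P_s$ is closed under coordinatewise minima, so
finite meets $\wedge$ exist and are computed pointwise.

By concavity, a non-zero element of $P_s$ has only positive coordinates. Consequently, the largest element
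whose meet with a given $\sg$ equals $\mathbf{0}$ is $\tb\,\one_{\{\sg=\mathbf{0}\}}$. Call the non-zero
elements obtained in this way \emph{polars}. They are precisely the functions $\tb\one_A$ with
$A\subseteq S$ of positive measure. Call $\sg^1,\ldots,\sg^n$ \emph{irredundant} if
$$
\mathbf{p}\wedge\bigwedge_{i\ne j}\sg^i\not\le\sg^j\qquad
\text{for every }j\in[n]\text{ and every polar }\mathbf{p}.
$$
Both notions refer only to the order. We claim that the largest length of an irredundant sequence is
$d-1$.

Irredundancy means that for every $j$ and almost every $t\in S$ there is a coordinate $k\in[d-1]$ with
\begin{equation}\label{eq:irr}
\sigma_k^j(t)<\tau_k(\delta'(t))\qquad\text{and}\qquad\sigma_k^j(t)<\sigma_k^i(t)\ \text{ for all }i\ne j .
\end{equation}
For fixed $t$, different indices $j$ need different coordinates $k$. Hence $n\le d-1$.

On the other hand, let $q_k:=k(d-k)$ and $a(t):=\min_{k\in[d-1]}\tau_k(\delta'(t))/q_k>0$. The second
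differences of $(q_k)_{k=0}^d$ equal $-2$, so this sequence stays concave if one inner entry is lowered by
$1$. Therefore
$$
\sigma_k^j(t):=a(t)\big(q_k-\one_{\{j\}}(k)\big),\qquad j,k\in[d-1],
$$
defines $d-1$ elements of $\LL_d(\delta)$. They satisfy \eqref{eq:irr} with $k=j$, which proves the claim.
\end{proof}

\begin{thm}\label{thm:dimension}
Let $d,d'\ge2$. Then $\cd$ and $\mathcal{C}_{d'}$ are diagonally equivalent if and only if $d=d'$.
Moreover, $\cd$ is diagonally equivalent to none of the families in Theorem~\ref{thm:same}.
\end{thm}
\begin{proof}
Let $\Phi:\cd\to\mathcal{C}_{d'}$ be a diagonal equivalence with induced homeomorphism $\varphi$. It maps
$\cd^\delta$ onto $\mathcal{C}_{d'}^{\varphi(\delta)}$, and both $\Phi$ and $\Phi^{-1}$ preserve
inclusions and $d_H$-convergence of compact sets. So $\Phi$ induces an order isomorphism from
$\LL_d(\delta)$ onto $\LL_{d'}(\varphi(\delta))$ for every $\delta$. Choosing $\delta$ with $V(\delta)>0$
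and applying Lemma~\ref{lem:poset} yields $d=d'$.

The diagonal map is open on each family in Theorem~\ref{thm:same} by Lemma~\ref{lem:families}. It is not
open on $\cd$ by Theorems~\ref{thm:open} and~\ref{thm:zset}. This proves the second assertion.
\end{proof}

\section{Conclusions}

Away from $M$, a quasi-copula or an exchangeable copula is described by its diagonal and a free Hilbert
cube parameter, in a way which is continuous in both directions. For general copulas such a description
exists over a set of diagonals in $\dd^\circ$ exactly when the restriction of $V$ to that set is
continuous. The obstruction has a simple source. Where a diagonal has slope $0$ or $d$, all coordinates
must share the maximum equally, and diagonals with only these slopes are dense. A copula which favours
some coordinate is therefore lost under arbitrarily small perturbations of its diagonal. The possible
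degrees of this loss are ordered by majorization in $\mathbb{R}^d$, and this is why the diagonal map on
$\cd$ determines $d$.

\begin{thebibliography}{99}

\bibitem{Ansari} J.~Ansari, Couplings with prescribed maxima: A short proof of the quasi-copula
characterization, arXiv:2610.30642 (2026).

\bibitem{BP} C.~Bessaga, A.~Pe{\l}czy\'nski, Selected Topics in Infinite-Dimensional Topology, PWN,
Warsaw, 1975.

\bibitem{CT} I.~Cuculescu, R.~Theodorescu, Copulas: diagonals, tracks, Rev. Roumaine Math. Pures Appl. 46
(2001) 731--742.

\bibitem{DD} J.~Dixmier, A.~Douady, Champs continus d'espaces hilbertiens et de $C^*$-alg\`ebres, Bull.
Soc. Math. France 91 (1963) 227--284.

\bibitem{Dranishnikov} A.N.~Dranishnikov, On $Q$-fibrations without disjoint sections, Funct. Anal. Appl.
22 (1988) 151--152.

\bibitem{DFT} F.~Durante, J.~Fern\'andez S\'anchez, W.~Trutschnig, On families of copulas and
quasi-copulas homeomorphic to the Hilbert cube and related results, arXiv:2610.35912 (2026).

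\bibitem{DuSe} F.~Durante, C.~Sempi, Principles of Copula Theory, CRC Press, Boca Raton, 2016.

\bibitem{FST} J.~Fern\'andez S\'anchez, W.~Trutschnig, Some members of the class of (quasi-)copulas with
given diagonal from the Markov kernel perspective, Comm. Statist. Theory Methods 45 (2016) 1508--1526.

\bibitem{Jaworski} P.~Jaworski, On copulas and their diagonals, Inform. Sci. 179 (2009) 2863--2871.

\bibitem{Kasparov} G.G.~Kasparov, Hilbert $C^*$-modules: theorems of Stinespring and Voiculescu,
J. Operator Theory 4 (1980) 133--150.

\bibitem{Keller} O.-H.~Keller, Die Homoiomorphie der kompakten konvexen Mengen im Hilbertschen Raum, Math.
Ann. 105 (1931) 748--758.

\bibitem{KM} E.P.~Klement, R.~Mesiar, How non-symmetric can a copula be?, Comment. Math. Univ. Carolin. 47
(2006) 141--148.

\bibitem{KMS} D.~Kokol Bukov\v{s}ek, B.~Moj\v{s}kerc, N.~Stopar, Exact upper bound for copulas with a given
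diagonal section, arXiv:2308.02220 (2023).

\bibitem{LiuYang} D.~Liu, Z.~Yang, The topological structures of the spaces of copulas and subcopulas,
Fuzzy Sets Syst. (2023).

\bibitem{LP} T.~Lux, A.~Papapantoleon, Improved Fr\'echet--Hoeffding bounds on $d$-copulas and applications
in model-free finance, Ann. Appl. Probab. 27 (2017) 3633--3671.

\bibitem{MOA} A.W.~Marshall, I.~Olkin, B.C.~Arnold, Inequalities: Theory of Majorization and Its
Applications, 2nd ed., Springer, New York, 2011.

\bibitem{Nelsen} R.B.~Nelsen, Extremes of nonexchangeability, Statist. Papers 48 (2007) 329--336.

\bibitem{Rock} R.T.~Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

\bibitem{Rue} L.~R\"uschendorf, On the distributional transform, Sklar's theorem, and the empirical copula
process, J. Statist. Plann. Inference 139 (2009) 3921--3927.

\bibitem{TW} H.~Toru\'nczyk, J.~West, Fibrations and bundles with Hilbert cube manifold fibers, Mem. Amer.
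Math. Soc. 80 (1989), no.~406.

\end{thebibliography}

\end{document}
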